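# On Zero-Bias Bandwidths of Flat-top Spectral Density Estimators for Homogeneous Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flat-top lag-window estimator with a large enough constant bandwidth is exactly unbiased when the autocovariances of a field on $Z^n$ have finite support. We show that, at almost every frequency, finite support is not needed. If the autocovariances are $O(|s|^{-K})$ with $K>n$, then at almost every frequency some flat-top window is exactly unbiased for all large samples. The window depends on the frequency and on the field. Its mean squared error is $O(1/N)$ whenever the sample autocovariances have variance $O(1/N)$. If $K>2n+1$, the shape of the window may be fixed in advance.

The underlying result concerns a real function of Sobolev smoothness greater than $n/2$ that is not a trigonometric polynomial: at almost every point, its cubic Fourier partial sums cross its value infinitely often. Absolute summability of the autocovariances is not sufficient for these conclusions, and no data-driven estimator attains the $1/N$ rate for all fields with a given $K$.

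**Keywords.** Bandwidth choice, flat-top lag-windows, multiple Fourier series, one-sided convergence, random fields, unbiased estimation.

## 1. Introduction

Let $\{X(t),t\in Z^n\}$ be a real homogeneous random field with mean zero, absolutely summable autocovariances $R(s)=EX(t)X(t+s)$, and spectral density

$$f(w)=\frac1{(2\pi)^n}\sum_{s\in Z^n}R(s)e^{-i(w\cdot s)}.$$

The field is observed on a rectangle with sides $N_1,\dots,N_n$. We put $N=\prod N_i$ and let $\min N_i\to\infty$.

Politis and Romano (1994) estimated $f(w)$ with a lag-window shaped like a truncated pyramid. If $R(s)=O(|s|^{-K})$ with $K>n$, a suitably growing bandwidth gives a mean squared error (MSE) of order $N^{-2(K-n)/(2K-n)}$. For $n=1$, lower bounds for this type of problem go back to Samarov (1977). Theorem 3 of Politis and Romano is of a different nature. If $R$ has finite support, a *constant* bandwidth removes the bias altogether, and the MSE is $O(1/N)$.

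This paper asks whether finite support is needed for that conclusion at a given frequency. The bias of a flat-top estimator is an average of remainders of the Fourier series of $f$. The question is therefore whether a Fourier series can approach its sum from one side on a set of positive measure.

Related questions have been studied for probability densities. For integrated squared error, the parametric rate requires a compactly supported characteristic function; see Davis (1977) and Chacón, Montanero and Nogales (2007). The corresponding global zero-bias bandwidths appear in Chacón, Montanero, Nogales and Pérez (2007). For pointwise error, Hazelton (1998) and Sain and Scott (2002) found zero-bias bandwidths for nonnegative kernels in regions where the density is convex. Devroye and Lugosi (2000) showed that the best variable bandwidth for such kernels cannot be imitated from data.

In Fourier analysis, Marcinkiewicz and Zygmund (1941) proved that the finite limits of oscillation of a summable trigonometric series are almost everywhere symmetric about its sum. This gives no information about a convergent series. For general trigonometric series, one-sided convergence does occur. Katznelson (1965) constructed a non-Fourier series with positive partial sums, and Belov (1996) constructed one that converges to zero almost everywhere. We know of no earlier result that excludes one-sided convergence on sets of positive measure for smooth functions, even for $n=1$.

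We show that the weakest dependence condition of Politis and Romano, $K>n$, already excludes it. Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Flat-top estimators and their bias

Fix positive constants $c_1,\dots,c_n$, and write $\|s\|=\max_i|s_i|/c_i$. The bandwidths are $M_i=c_iu$ for a real number $u>0$, and we always assume $M_i\le N_i$. With $\lambda_u(s)=(1-\|s\|/u)^+$ and $c\in(0,1)$, the flat-top window is

$$\lambda_{c,u}(s)=\frac{\lambda_u(s)-c\lambda_{cu}(s)}{1-c}=\frac1{(1-c)u}\int_{cu}^u1\{\|s\|\le t\}\,dt,\tag{1}$$

and the estimator is

$$\hat f_{c,u}(w)=\frac1{(2\pi)^n}\sum_s\lambda_{c,u}(s)\hat R(s)e^{-i(w\cdot s)}.\tag{2}$$

Here $\hat R(s)$ is the average of $X(t)X(t+s)$ over the $N(s)=\prod(N_i-|s_i|)$ available pairs, as in Guyon (1982). The report of Politis and Romano prints $N_i-|s_i|+1$ in the divisor, but exact unbiasedness of $\hat R(s)$ requires $N(s)$.

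For $p=1,2$ define the remainders

$$U_p(t,w)=\frac1{(2\pi)^n}\sum_{\|s\|>t}(\|s\|-t)^{p-1}R(s)e^{-i(w\cdot s)},\tag{3}$$

where $U_2$ is used only when $\sum\|s\|\,|R(s)|<\infty$. Thus $U_1$ is the difference between $f$ and a cubic partial sum, and $U_2(t,w)=\int_t^\infty U_1(v,w)\,dv$. By (1),

$$Bias(\hat f_{c,u}(w))=-\frac1{(1-c)u}\int_{cu}^uU_1(t,w)\,dt=\frac{U_2(u,w)-U_2(cu,w)}{(1-c)u}.\tag{4}$$

The bias does not depend on the sample size.

## 3. Existence of zero-bias bandwidths

The following conditions will be used. The first three are those of Politis and Romano.

**Condition $C_1$:** $|R(s)|\le B\|s\|^{-K}$ for $s\ne0$, with constants $B$ and $K>n$.

**Condition $C_2$:** $|R(s)|\le Be^{-K\|s\|}$, with positive constants $B$ and $K$.

**Condition $C_3$:** $R$ has finite support.

**Condition $C_S(\beta)$:** $\sum_s\|s\|^{2\beta}|R(s)|^2<\infty$.

**Condition $C_V$:** $Var(\hat R(s))=O(1/N)$ for each fixed $s$.

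Condition $C_1$ implies $C_S(\beta)$ for all $\beta<K-n/2$, and hence for some $\beta>n/2$. Condition $C_2$ implies $C_S(\beta)$ for all $\beta$. Gaussian fields with summable autocovariances satisfy $C_V$.

**Theorem 1** *Assume $C_S(\beta)$, and suppose that $C_3$ fails. Let either $p=1$ and $\beta>n/2$, or $p=2$ and $\beta>3n/2+1$. Then, for almost every $w$, the function $t\mapsto U_p(t,w)$ takes strictly positive and strictly negative values on every half-line $(t_0,\infty)$.*

The proof uses only that $f$ is real. The theorem therefore holds for the Fourier series of any real function with the stated smoothness that is not a trigonometric polynomial.

**Theorem 2** *(a) Assume $C_1$, or more generally $C_S(\beta)$ with $\beta>n/2$. For almost every $w$ the following holds. Given $c_0\in(0,1)$ and $u_0>0$, there are $c\in(c_0,1)$ and $u>u_0$ such that*

$$E\hat f_{c,u}(w)=f(w)\quad\text{whenever }N_i\ge c_iu\text{ for all }i.\tag{5}$$

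*(b) Assume $C_1$ with $K>2n+1$, or $C_2$, or more generally $C_S(\beta)$ with $\beta>3n/2+1$. Then, for almost every $w$ and every $c\in(0,1)$, equation (5) holds for an unbounded set of values of $u$.*

In both parts the ratios $M_i/M_j=c_i/c_j$ are prescribed arbitrarily. Part (b) covers the usual choice $c=1/2$, with the bandwidth as the only free parameter.

**Corollary 1** *Assume $C_V$ and the hypothesis of Theorem 2(a). For almost every $w$ there are $c$ and $u$, not depending on the sample size, with $MSE(\hat f_{c,u}(w))=O(1/N)$. If the field is Gaussian and $f>0$, then at these frequencies every deterministic sequence of windows whose MSE is within a constant factor of the minimum has bounded $u$. Under the hypothesis of Theorem 2(b), the same statements hold with $c$ fixed in advance.*

For these Gaussian fields, then, the MSE-optimal bandwidth does not grow with the sample size at almost any frequency, even if $R$ never vanishes.

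Absolute summability cannot replace Condition $C_1$, even when the tail sums decay almost like a power.

**Theorem 3** *For every $n$ and $\epsilon\in(0,1)$ there is a Gaussian field with $f>0$ and*

$$\sum_{\|s\|>k}|R(s)|=O(k^{-a/\log\log k})\quad\text{for some }a>0$$

*that has the following property. On a set of frequencies of measure at least $(1-\epsilon)(2\pi)^n$, every flat-top estimator has strictly positive bias, whatever the values of $c,M_1,\dots,M_n$.*

The windows of Theorem 2 depend on $f$. The last result shows that this dependence cannot be removed by using the data.

**Theorem 4** *Fix $K>n$, a sequence of rectangles with $N\to\infty$, and estimators $\hat g_N(w)$ that are jointly measurable in the data and $w$. There is a Gaussian field with $f>0$, satisfying $C_1$ with exponent $K$, such that for almost every $w$*

$$\limsup_{N\to\infty}N^{1-n/(2K)}\,MSE(\hat g_N(w))>0.$$

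## 4. Comments and conclusions

**4.1. The role of the flat top.** If $f(w)=1+\frac12\cos w_1$, any even window that gives lag $0$ weight one and lag $(1,0,\dots,0)$ a different weight is biased at almost every frequency. So Theorem 2 fails for the Bartlett and pyramidal windows. The proof of Theorem 1 relies on one feature of the pyramid's level sets: on each face of a cube, one coordinate of the lag is known up to sign.

**4.2. Exceptional frequencies.** If $R\ge0$ has infinite support, then (4) is negative at $w=0$ for all $c$ and $u$. Hence "almost every" cannot be replaced by "every", and the results do not apply to estimation of the long-run variance.

**4.3. Choosing the bandwidth.** Politis and Romano left open the optimal data-driven choice of the bandwidth. One possible meaning of this problem is to match the best bandwidth for the given field and frequency. In that sense it has no solution under $C_1$. By Corollary 1 and Theorem 4, every selector loses a factor of order $N^{n/(2K)}$ along a subsequence, for some field and at almost every frequency. Rules that aim at rates over classes of fields, such as that of Politis (2003), are not affected.

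**4.4. The exponents.** We do not claim that the exponents in Theorem 1 are best possible. In particular, we do not know whether Theorem 2(b) holds for $n<K\le2n+1$.

## Appendix: Technical proofs

Throughout, $C$ denotes a positive constant that may change from line to line, and $C_L$ may also depend on $L$. We set $x_+^0=1\{x>0\}$. For $x\in R^n$ and $I\subset\{1,\dots,n\}$, the vector $x_I$ is $x$ with the coordinates outside $I$ set to zero.

**PROOF OF THEOREM 1.** Write $U=U_p$ and $\gamma=\beta-p+1$. The series (3) converges absolutely by the Cauchy–Schwarz inequality. The hypothesis on $\beta$ allows us to fix $\alpha$ with

$$p-\tfrac12<\alpha<\gamma/n.\tag{6}$$

Suppose that, for some $t_0$, we have $U(t,w)\ge0$ for all $t\ge t_0$ and all $w$ in a set of positive measure. We show that $R$ has finite support. Since $R$ can be replaced by $-R$, this proves the theorem.

The plan is to compare the size of $U$ near $w$ at scale $u$ with its size at all later scales. As in Marcinkiewicz and Zygmund (1941), we use symmetric shifts about a point of density.

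*Step 1: A weight.* Let $\rho$ be an even probability density on the line with $\rho(x)\asymp(1+|x|)^{-1-\alpha}$ and

$$\hat\rho(t):=\int\rho(x)\cos tx\,dx=0\quad\text{for }|t|\ge1.$$

Such a density is obtained by convolving $(1+|x|)^{-1-\alpha}$ with a nonzero, nonnegative, even Schwartz function whose spectrum lies in $[-1,1]$, and normalizing. With $\rho_u(x)=u\rho(ux)$,

$$\rho*\rho\le C\rho,\qquad\rho_u\le CL^\alpha\rho_{Lu}\quad(L\ge1).\tag{7}$$

We need two estimates for a measurable function $G\ge0$ on the line. First, let $J\neq\emptyset$ and $\varepsilon\in\{\pm1\}^J$, and let $A\subset R^J$ have $\rho^{\otimes J}$-measure at most $\delta$. Then

$$\int_A(1+|\varepsilon\cdot x|)^pG(\varepsilon\cdot x)\,\rho^{\otimes J}(dx)\le\omega(\delta)\|G\|_2,\tag{8}$$

where $\omega(\delta)\to0$ as $\delta\to0$. Second, for any $J$, any $\varepsilon\in\{0,\pm1\}^J$ and any $Z\ge1$,

$$\int(1+|\varepsilon\cdot x|)^pG(\varepsilon\cdot x)\,(\delta_0+\rho)^{\otimes J}(dx)\le CZ^p\sup G+CZ^{p-\alpha-1/2}\|G\|_2,\tag{9}$$

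where $\delta_0$ is the unit mass at zero.

To prove (8), push the measure forward under $z=\varepsilon\cdot x$. By (7), the image has a density $q\le C\rho$ with $\int q\le\delta$. Hence, for every $Z\ge1$,

$$\int(1+|z|)^{2p}q(z)^2dz\le CZ^{2p}\delta+CZ^{2p-2\alpha-1}.$$

The last exponent is negative by (6), and Cauchy–Schwarz gives (8). In (9) the image measure is at most $C(\delta_0+\rho)$. Use $\sup G$ on $|z|\le Z$, and Cauchy–Schwarz on $|z|>Z$.

*Step 2: A set of shifts.* By Parseval's identity,

$$\int_{[-\pi,\pi]^n}\int_0^\infty t^{2\gamma-1}U(t,w)^2\,dt\,dw=C\sum_s\|s\|^{2\beta}|R(s)|^2<\infty.$$

So there is a periodic Borel set $E_0$ of positive measure such that, for $w\in E_0$,

$$U(t,w)\ge0\quad(t\ge t_0),\qquad\int_1^2U(ut,w)^2dt\le Cu^{-2\gamma}\quad(u>0).\tag{10}$$

Write $w\oplus h=w+(h_1/c_1,\dots,h_n/c_n)$, and let $e_i$ be the coordinate vectors. There are periodic Borel sets $E_0\supset E_1\supset\dots\supset E_n$ of positive measure, and a function $\delta(u)\to0$, such that

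$$\int1\{w\oplus xe_i\notin E_l\}\rho_u(x)\,dx\le\delta(u)\qquad(w\in E_{l+1},\ 1\le i\le n).$$

Indeed, given $E_l$, the integral tends to zero for almost every $w\in E_l$, by Fubini's theorem and the density theorem on lines. Egorov's theorem gives a subset $E_{l+1}$ on which the convergence is uniform along $u=2^k$, and (7) extends this to all $u$.

Fix $w\in E_n$. All estimates below are uniform in $w$. Let $H$ be the set of $h\in R^n$ such that, for every $\varepsilon\in\{0,\pm1\}^n$,

$$w\oplus\varepsilon h\in E_{n-d},$$

where $\varepsilon h$ is the coordinatewise product and $d$ is its number of nonzero coordinates. For $u\ge t_0$ put $\mathcal H=uH$. This set has two properties.

(H1) $0\in\mathcal H$, and $x\in\mathcal H$ implies $x_I\in\mathcal H$ for every $I$.

(H2) If $x\in\mathcal H$ vanishes on $J$, then $\{y\in R^J:x+y\notin\mathcal H\}$ has $\rho^{\otimes J}$-measure at most $C\delta(u)$.

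Property (H1) is immediate. For (H2), add the coordinates of $y$ one at a time. At each stage there are at most $3^n$ points, each lying in some $E_{l+1}$ and required to remain in $E_l$ after a shift along one axis.

Define

$$V_x(t)=2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}U(ut,\,w\oplus\varepsilon x/u).$$

Then $V_x(t)\ge0$ for $x\in\mathcal H$ and $t\ge1$. Let $\mu^I$ be the product of $\rho$ in the coordinates in $I$ and $\delta_0$ in the others. Let $\mu=\sum_I\mu^I=(\delta_0+\rho)^{\otimes n}$. Remembering that $\mathcal H$ and $V_x$ depend on $u$, put

$$A_I(u)=\int_{\mathcal H}\|V_x\|_{L^1[1,2]}\,d\mu^I,\qquad S(u)=\int_{\mathcal H}\|V_x\|_{L^2[1,2]}\,d\mu,$$

$$F(u)=\sup_{v\ge u}(v/u)^\gamma S(v).$$

By (10), $F(u)$ is finite. Also $A_I\le S\le F$, and $F(Lu)\le L^{-\gamma}F(u)$ for $L\ge1$. A change of scale and (7) give

$$\int_{\mathcal H}\|V_x\|_{L^1[L,2L]}\,d\mu^I\le CL^{1+n\alpha}A_I(Lu),\qquad\int_{\mathcal H}\|V_x\|_{L^2[L,2L]}\,d\mu\le CL^{1/2+n\alpha}S(Lu).\tag{11}$$

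We write $o(F)$ for a quantity bounded by $\eta(u)F(u)$, where $\eta(u)\to0$ as $u\to\infty$. Our aim is to prove $S(u)=o(F)$.

*Step 3: Identities.* We have $V_x(t)=\int(\tau-t)_+^{p-1}\sigma_x(d\tau)$ for the real signed measure

$$\sigma_x=\frac{u^{p-1}}{(2\pi)^n}\sum_sR(s)e^{-i(w\cdot s)}\prod_{j=1}^n\cos\Big(\frac{s_jx_j}{c_ju}\Big)\,\delta_{\|s\|/u}.$$

Let $x,y\in R^n$ and $\kappa\ge0$, and put $\psi_j(t)=-\cos tx_j-\kappa\cos ty_j$. Every $s$ has a coordinate with $|s_j|/c_j=\|s\|$. Therefore

$$\prod_{j=1}^n\Big[\cos\Big(\frac{s_jx_j}{c_ju}\Big)+\kappa\cos\Big(\frac{s_jy_j}{c_ju}\Big)+\psi_j\Big(\frac{\|s\|}u\Big)\Big]=0.$$

Expanding the product and summing over $s$ gives

$$\sum_{(P,Q,J)}\kappa^{|Q|}\prod_{j\in J}\psi_j(t)\;\sigma_{x_P+y_Q}(dt)=0,\tag{12}$$

where $(P,Q,J)$ runs over the ordered partitions of $\{1,\dots,n\}$ into three possibly empty sets.

Taylor's formula and Fubini's theorem give two further identities. If $\Psi$ has compact support in $[1,\infty)$ and $\Psi^{(p-1)}$ is Lipschitz, then

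$$\int\Psi\,d\sigma_x=\int\Psi^{(p)}(t)V_x(t)\,dt.\tag{13}$$

If $v\ge1$, and $g$ is smooth and vanishes for large $t$, then

$$\int(t-v)_+^{p-1}g(t)\,\sigma_x(dt)=g(v)V_x(v)+\int_v^\infty V_x(t)\,\partial_t^p\big[(t-v)^{p-1}g(t)\big]\,dt.\tag{14}$$

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

*Step 4: $A_I(u)=o(F)$ for every $I$.* We use downward induction on $I$. Assume the claim for all $P\supsetneq I$; this is vacuous when $I=\{1,\dots,n\}$. Fix $L\ge2$, and put

$$\Phi(t)=\chi(t/L)\int_1^2(t-v)_+^{p-1}dv.$$

This function is supported in $[1,2L]$. Its $p$th derivative equals $1$ on $(1,2)$, vanishes on $(2,L)$, and is at most $C/L$ in absolute value on $(L,2L)$.

Choose a real even Schwartz function $W$ with $\hat W=1$ on $[0,2L]$. Then $|W|\le C_L\rho$. Put

$$\Theta(x)=\prod_{i\in I}\rho(x_i)\prod_{i\notin I}W(x_i),\qquad D_P(x)=\int\Phi(t)\prod_{j\notin P}\cos(tx_j)\,\sigma_{x_P}(dt).$$

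Identity (12) with $\kappa=0$ gives

$$\sum_P(-1)^{|P|}\int D_P(x)\,1_{\mathcal H}(x)\,\Theta(x)\,dx=0.\tag{15}$$

We first replace $1_{\mathcal H}(x)$ by $1_{\mathcal H}(x_P)$ in the term indexed by $P$. Nothing changes if the complement $J$ of $P$ is empty. Otherwise, $\prod_{j\in J}\cos tx_j$ is the average of $\cos tz$ over $z=\varepsilon\cdot x_J$, $\varepsilon\in\{\pm1\}^J$. By (13) and Leibniz's rule,

$$\Big|\int\Phi(t)\cos(tz)\,\sigma_{x_P}(dt)\Big|\le(1+|z|)^pG(z),$$

where

$$G(z)=\sum_{r=0}^p\binom pr\Big|\int\Phi^{(r)}(t)V_{x_P}(t)e^{itz}dt\Big|.$$

Plancherel's theorem gives $\|G\|_2\le C_L\|V_{x_P}\|_{L^2[1,2L]}$. By (H1), (H2), (8) and (11), the replacement changes the term by at most

$$C_L\,\omega(C\delta(u))\int_{\mathcal H}\|V_x\|_{L^2[1,2L]}\,d\mu^P=o(F).$$

After the replacement, the variables outside $P$ can be integrated freely. Each $j\in I\setminus P$ contributes $\hat\rho(t)$, which vanishes on the support of $\Phi$. Each $j\notin I\cup P$ contributes $\hat W(t)=1$. Thus only the terms with $P\supset I$ survive, and (15) becomes

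$$\sum_{P\supset I}(-1)^{|P|}\int_{\mathcal H}\Big(\int\Phi^{(p)}V_x\,dt\Big)\prod_{i\in P\setminus I}\frac{W(x_i)}{\rho(x_i)}\;\mu^P(dx)=o(F).$$

The terms with $P\ne I$ are $o(F)$ by the induction hypothesis and (11). In the term $P=I$, the range $1<t<2$ contributes exactly $A_I(u)$, up to the overall sign, because $V_x\ge0$. By (11), the range $L<t<2L$ contributes at most $CL^{n\alpha-\gamma}F(u)$ in absolute value. Hence

$$A_I(u)\le CL^{n\alpha-\gamma}F(u)+o(F),$$

with $C$ independent of $L$. Since $n\alpha<\gamma$ and $L$ is arbitrary, the claim follows.

*Step 5: $S(u)=o(F)$.* Let $Y=[0.6\pi,0.7\pi]^n$. For $x\in\mathcal H$, let $Y_x$ be the set of $y\in Y$ such that $x_P+y_Q\in\mathcal H$ for all disjoint $P$ and $Q$. By (H1) and (H2), $Y_x$ has at least half the volume of $Y$ once $u$ is large, uniformly in $x$.

Take $y\in Y_x$ and $\kappa=7$. For $v\in[1,2]$ we have $\cos vy_j\le\cos(0.6\pi)<-0.3$. Hence $\psi_j(v)\ge1$, whatever the value of $x_j$.

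Put $g_J(t)=\chi(t/2)\prod_{j\in J}\psi_j(t)$. Integrate (12) against $(t-v)_+^{p-1}\chi(t/2)$ and apply (14). The boundary terms $7^{|Q|}g_J(v)V_{x_P+y_Q}(v)$ are all nonnegative, and the one with $P=\{1,\dots,n\}$ is $V_x(v)$. Therefore, for $1\le v\le2$,

$$0\le V_x(v)\le C\sum_{(P,Q,J)}\Big|\int_v^4V_{x_P+y_Q}(t)\,\partial_t^p\big[(t-v)^{p-1}g_J(t)\big]\,dt\Big|.\tag{16}$$

The function $g_J$ is a fixed finite linear combination of functions $\phi(t)\cos tz$. Here $z=\varepsilon\cdot x_J$ with $\varepsilon\in\{0,\pm1\}^J$, and $\phi$ is $\chi(t/2)$ times a product of factors $\cos ty_j$. For each of these functions,

$$\partial_t^p\big[(t-v)^{p-1}\phi(t)\cos tz\big]=\mathrm{Re}\sum_{r=0}^p(iz)^re^{itz}k_r(v,t),$$

where $k_r$ does not depend on $x$, and $|k_r|\le C$ for $1\le v\le t\le4$. Its contribution to (16) therefore has $L^2([1,2],dv)$-norm at most $C(1+|z|)^pG(z)$, where now

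$$G(z)=\sum_{r=0}^p\Big\|\int_v^4k_r(v,t)V_{x_P+y_Q}(t)e^{itz}dt\Big\|_{L^2([1,2],dv)}.$$

The function $G$ depends on $x$ only through $x_P$. It satisfies

$$\sup G\le C\|V_{x_P+y_Q}\|_{L^1[1,4]},\qquad\|G\|_2\le C\|V_{x_P+y_Q}\|_{L^2[1,4]},$$

the second bound by Plancherel's theorem for each $v$.

Take $L^2[1,2]$-norms in (16), average over $y\in Y_x$, and integrate over $x\in\mathcal H$ with respect to $\mu$. In each term, enlarge the domain by keeping only the restrictions $y\in Y$ and $x_P+y_Q\in\mathcal H$. Integrate first in $x_J$, using (9). Since $1_Y\le C\rho^{\otimes n}$, the image of the remaining measure under $(x,y)\mapsto x_P+y_Q$ is at most $C\mu$. We obtain

$$S(u)\le CZ^p\int_{\mathcal H}\|V_x\|_{L^1[1,4]}\,d\mu+CZ^{p-\alpha-1/2}\int_{\mathcal H}\|V_x\|_{L^2[1,4]}\,d\mu.$$

The first integral is $o(F)$ by Step 4 and (11). The second is at most $CF(u)$. Since $p-\alpha-1/2<0$ and $Z$ is arbitrary, $S(u)=o(F)$.

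*Step 6: Conclusion.* Choose $u_1$, the same for all $w\in E_n$, such that $S(v)\le F(v)/2$ for $v\ge u_1$. For such $v$,

$$(v/u_1)^\gamma S(v)\le\tfrac12(v/u_1)^\gamma F(v)\le\tfrac12F(u_1).$$

Since $F(u_1)$ is finite, it must be zero. The point $0\in\mathcal H$ is an atom of $\mu$, so $U(t,w)=0$ for almost all $t>u_1$. Differentiating $p$ times in $t$, in the sense of distributions, gives

$$\sum_{\|s\|=t}R(s)e^{-i(w\cdot s)}=0\qquad(t>u_1,\ w\in E_n).$$

A trigonometric polynomial that vanishes on a set of positive measure is zero. Hence $R(s)=0$ for $\|s\|>u_1$. **Q.E.D.**

**PROOF OF THEOREM 2.** Under $C_3$, (4) vanishes for all large $cu$. So assume that $C_3$ fails, and let $w$ be a frequency at which the conclusion of Theorem 1 holds.

(a) The average of $U_1(\cdot,w)$ over $[v,u]$ is continuous on the convex set

$$\{(v,u):u_0<v<u<v/c_0\}.$$

Since $U_1(\cdot,w)$ is a right-continuous step function, Theorem 1 shows that this average takes both signs. It therefore vanishes at some $(v,u)$. Take $c=v/u$ in (4).

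(b) Suppose that, for some $c$, the bias is nonzero for all large $u$. By continuity it has a constant sign, say $U_2(t,w)>U_2(t/c,w)$ for all large $t$. Iterating, and using $U_2(t,w)\to0$, we get $U_2(t,w)>0$ for all large $t$. This contradicts Theorem 1. The opposite sign is treated in the same way. **Q.E.D.**

**PROOF OF COROLLARY 1.** A window satisfying (5) involves finitely many lags, so $C_V$ gives the first assertion.

For the second, write (2) as a quadratic form in the data. Its symmetric matrix $\Lambda$ has entries $(2\pi)^{-n}\lambda_{c,u}(s)\cos(w\cdot s)/N(s)$ at lag $s$. For a Gaussian field with $\min f>0$, the variance is at least $\|\Lambda\|_F^2/C$, where $\|\cdot\|_F$ is the Frobenius norm.

Now $\lambda_{c,u}(s)\ge1/2$ for $\|s\|\le u/2$. Also, the inequality $\cos^2\theta+\cos^22\theta\ge1/4$ implies

$$\sum_{\|s\|\le k}\cos^2(w\cdot s)\ge k^n/C\qquad(k\ge1)\tag{17}$$

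for every $w$. Hence the variance is at least $u^n/(CN)$ for $u\ge2$. An MSE of order $1/N$ therefore forces $u$ to be bounded. **Q.E.D.**

**PROOF OF THEOREM 3.** We work on the circle with normalized measure, and write $\mathsf S_k$ for the $k$th symmetric Fourier partial sum. The building block is a quantitative form of the product construction of Katznelson (1965).

*Claim. For $0<\eta\le1/8$ there are a positive cosine polynomial $T$ with mean one and an integer $D\le\exp(C\log^2(1/\eta))$ with the following properties. The degree of $T$ is less than $D$, and the absolute values of its coefficients have sum at most $D$. Outside a set of measure at most $2\eta$, we have $T\le\eta$ and $\mathsf S_kT\ge-\eta$ for all $k\ge0$.*

By Rudin (1959), there are signs $r_j$ with $|\sum_{j=1}^kr_je^{ijx}|\le5\sqrt k$ for all $k$ and $x$. For positive integers $d$ and $l$, put $q=2d+1$ and

$$\Gamma(x)=\frac1{10\sqrt d}\sum_{j=1}^dr_j\cos jx,\qquad T_i(x)=\prod_{m=0}^{i-1}\big(1+\Gamma(q^mx)\big),\qquad\Sigma=\sum_{i=0}^lT_i.$$

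All partial sums of $\Gamma$ are bounded by $1/2$ in absolute value, and $\Gamma^2$ has mean $1/200$.

For $|y|\le1/2$ we have $\sqrt{1+y}\le1+y/2-y^2/16$. The polynomial $1+\Gamma/2-\Gamma^2/16$ has degree less than $q$, so the mean of a product of its dilates by $1,q,q^2,\dots$ is the product of the means. With $\theta=1-1/3200$, it follows that

$$\int T_i^{1/2}\le\theta^i,\qquad\int\Sigma^{1/2}\le3200.\tag{18}$$

The spectrum of $T_{i+1}$ consists of $q$ consecutive disjoint blocks. Each block is a copy of $T_i$, multiplied by one term of the exponential expansion of $1+\Gamma(q^ix)$. The central coefficient is $1$, and the others have modulus $1/(20\sqrt d)$.

Let $T_i^*(x)$ be the largest modulus of a one-sided sum $\sum_{m\le m_0}\hat T_i(m)e^{imx}$. The one-sided sums of $1+\Gamma$ are bounded by $2$. Separating the complete blocks from the last one gives $T_{i+1}^*\le2T_i+T_i^*$. Hence $T_i^*\le3\Sigma$ for $i\le l$.

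If $\deg T_i\le k<\deg T_{i+1}$ with $i<l$, then $\mathsf S_kT_l=\mathsf S_kT_{i+1}$. Its complete blocks sum to at least $T_i/2$. Its at most two incomplete blocks each have modulus at most $T_i^*/(20\sqrt d)$. For $k\ge\deg T_l$, the partial sum is $T_l>0$. Thus $\mathsf S_kT_l\ge-\Sigma/\sqrt d$ for every $k$.

Take $l=\lceil4800\log(1/\eta)\rceil$ and $d=\lceil3200^4\eta^{-6}\rceil$. By (18) and Markov's inequality, each of the sets $\{T_l>\eta\}$ and $\{\Sigma>\eta\sqrt d\}$ has measure at most $\eta$. The Claim follows with $T=T_l$ and $D=q^l$.

Now let $T^{(j)}$ and $D_j$ correspond to $\eta_j=\epsilon/(8j^2)$. Set

$$a_1=\nu_1=1,\qquad a_{j+1}=4\eta_ja_j,\qquad\nu_{j+1}=\nu_jD_j,\qquad g(x)=\sum_{j\ge1}a_jT^{(j)}(\nu_jx).$$

Allowing constants to depend on $\epsilon$, we have $a_j\le((j-1)!)^{-2}$ and $D_j\le\exp(C\log^2(j+1))$. So $g$ is positive and even, and its Fourier series converges absolutely.

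Outside a set of measure at most $\sum2\eta_j<\epsilon$, the inequalities of the Claim hold for every $T^{(j)}$ at $\nu_jx$. Given $k\ge0$, choose $j$ with $\nu_j\le\max(k,1)<\nu_{j+1}$. The operator $\mathsf S_k$ reproduces the terms of $g$ before the $j$th, and replaces the later terms by their means. Therefore, outside the exceptional set,

$$\mathsf S_kg(x)-g(x)\ge-2\eta_ja_j+(1-\eta_{j+1})a_{j+1}>0.\tag{19}$$

Moreover,

$$\sum_{|m|>k}|\hat g(m)|\le\sum_{i\ge j}a_iD_i\le Ce^{-j\log(j+1)}.$$

Since $\log k\le Cj\log^2(j+1)$, we have $j\log(j+1)\ge\log k/(C\log\log k)$ for large $k$. This gives the stated decay.

Take the Gaussian field with $f(w)=(2\pi)^{-n}g(w_1)$. Its autocovariances are supported on the first axis. The bias of any flat-top estimator is $(2\pi)^{-n}$ times an average of the quantities (19) at $x=w_1$, and so is positive. **Q.E.D.**

**PROOF OF THEOREM 4.** We use the standard device of shifting a smooth prior, as in the van Trees inequality (Gill and Levit (1995)).

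Let $\xi_s=\xi_{-s}$, $s\ne0$, be otherwise independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Denote their law by $\Pi$. Given $\xi$, let the field be Gaussian with

$$R(0)=1,\qquad R(s)=B\xi_s\|s\|^{-K},\qquad\text{where }B\sum_{s\ne0}\|s\|^{-K}=\tfrac14.$$

Denote its spectral density by $f_\xi$. Whenever all $|\xi_s|\le2$, the covariance matrix of the data has its eigenvalues in $[1/2,3/2]$.

Fix $w$ and $\theta\in(0,1)$. Put $k=N^{1/(2K)}$ and $\epsilon_N^2=k^n/N$. Define

$$\zeta_s=\theta k^{-n/2}(\|s\|/k)^K\cos(w\cdot s)\quad\text{for }0<\|s\|\le k,$$

and $\zeta_s=0$ otherwise. For large $N$ we have $|\zeta_s|\le1$. By (17), shifting $\xi$ by $\zeta$ increases $f_\xi(w)$ by a constant $\Delta_N\ge\theta\epsilon_N/C$.

The square root of the prior density is Lipschitz and compactly supported, and $\sum\zeta_s^2\le C\theta^2$. Subadditivity of the squared Hellinger distance shows that the shift moves $\Pi$ by at most $C\theta$ in total variation. The shift changes the covariance matrix of the data by at most $C\theta$ in Frobenius norm. By Pinsker's inequality, it therefore moves the law of the data by at most $C\theta$ as well.

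Consequently, the joint laws of $(\xi,X)$ and $(\xi+\zeta,X)$ are within $C\theta$ in total variation. With $Z_N=\hat g_N(w)-f_\xi(w)$, the same is true of the laws of $Z_N$ and $Z_N-\Delta_N$. Hence

$$P(|Z_N|<\Delta_N/2)\le P(Z_N-\Delta_N\le-\Delta_N/2)-P(Z_N\le-\Delta_N/2)\le C\theta.$$

If $MSE(\hat g_N(w))=o(\epsilon_N^2)$ for a given $\xi$, then $P(|Z_N|<\Delta_N/2\mid\xi)\to1$. By Fatou's lemma, the set of such $\xi$ has $\Pi$-measure at most $C\theta$. Since $\theta$ is arbitrary, this set is null.

This holds for every $w$. By Fubini's theorem, $\Pi$-almost every field satisfies the conclusion at almost every $w$. **Q.E.D.**
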